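# THE RANGE OF VALIDITY OF SADDLEPOINT APPROXIMATIONS FOR HUBER'S ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far into the tails the saddlepoint approximation to the density of Huber's $M$-estimate remains valid. Let the sample have a positive symmetric density $f$ with $f'/f=o(H)$, where $H=-\log(1-F)$, and let $k$ be the clipping constant. The relative error tends to zero on increasing intervals $[-T_n,T_n]$ if and only if $nH'/H^3\to\infty$ uniformly on $[k,T_n+k]$. For normal samples this means $T_n=o(n^{1/5})$. At the threshold, the ratio of the density to its approximation is asymptotically a theta function. We then give a modified formula whose relative error is $O(1/n)$ on the whole line, for a class containing all positive symmetric log-concave densities. A variant has uniformly vanishing relative error when $f'/f\to0$. For even $n$, non-unique roots are accounted for by a separate explicit term.

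*Key Words and Phrases:* Conjugate distribution, Local limit theorem, $M$-estimate, Saddlepoint approximations, Theta function, Uniform relative error.

## 1. Introduction

The saddlepoint method of Daniels (1954) is valued for its accuracy in the tails. For the mean of a sample from a log-concave density, its relative error is $O(1/n)$ uniformly in the argument; see Jensen (1988, 1991). Field and Hampel (1982) and Daniels (1983) carried the method over to $M$-estimates. The error bounds known to us in that setting concern a fixed bounded range of the argument; see Field (1982), Field and Ronchetti (1990), Jensen and Wood (1998) and Almudevar et al. (2000).

Let $X_1,\dots,X_n$ be independent copies of $X$, with distribution function $F$ and density $f$. Huber's (1964) estimate $\hat\theta_n$ is a root of
$$S_n(\theta)=\sum_{i=1}^n\psi(X_i-\theta),\qquad \psi(x)=\max\{-k,\min(k,x)\}.$$
The saddlepoint $\alpha=\alpha(t)$ is the unique solution of
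$$E\,\psi(X-t)e^{\alpha\psi(X-t)}=0. \tag{1.1}$$
Put $m(t)=Ee^{\alpha\psi(X-t)}$, and let $P_t$ be the conjugate distribution, with density $e^{\alpha\psi(x-t)}f(x)/m(t)$. The approximation to the density of $\hat\theta_n$ is
$$g_n(t)=\sqrt{\frac n{2\pi}}\;m(t)^n\,\frac{\varepsilon(t)}{\sigma(t)},\qquad \varepsilon=E_t\psi'(X-t),\quad \sigma^2=E_t\psi^2(X-t). \tag{1.2}$$

Takeuchi (2006) studied the saddlepoint at infinity through the Tauberian relation $2k\alpha(t)\sim-\log(1-F(t))$. A tilt of this size balances the two extreme values $\pm k$ of the score. This suggests that the conjugate law of the score approaches a lattice law, whereas (1.2) rests on a local limit theorem for densities. We therefore ask how large $t$ may be before (1.2) fails, and what should replace it afterwards.

In Section 2 we describe $P_t$ for large $t$. In Section 3, under (A. 2) below, we find the exact range of validity of (1.2) and the oscillation at its edge. We also show that for odd $n$ every bounded monotone Lipschitz score fails in the far tail. In Section 4, under (A. 3) or (A. 4), we construct approximations for Huber's estimate that hold on the whole line.

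Two earlier results are related to this failure. Jurečková (1981) studied the logarithmic order of the tails of location estimates for fixed $n$. Bobkov and Marsiglietti (2020) found an oscillating factor in the local limit theorem for a Bernoulli sum with one added continuous variable. In our problem the smoothing comes from a vanishing fraction of the summands, and its size is governed by the saddlepoint.

Write $\bar F=1-F$, $H=-\log\bar F$, $h=H'$ and $\ell=-f'/f$. Statements about $\ell$ are meant outside a null set. Condition (A. 1) is always assumed, and the others only where stated.

(A. 1) $f$ is even and positive, and $\log f$ is locally Lipschitz.

(A. 2) $\ell(x)=o(H(x))$ as $x\to\infty$.

(A. 3) $\liminf_{x\to\infty}\ell(x)>0$, and on $[0,\infty)$ the function $\ell$ is the sum of a nondecreasing function and a bounded one.

(A. 4) $\ell(x)\to0$ as $x\to\infty$.

NOTE 1.1. The normal, logistic and Laplace laws, and finite scale mixtures of normals, satisfy (A. 2) and (A. 3). Every positive symmetric log-concave density satisfies (A. 1) and (A. 3). The Student laws, including the Cauchy law, satisfy (A. 4), which implies (A. 2).

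NOTE 1.2. For odd $n$ the root is unique. For even $n$ the roots fill an interval when the two middle observations are more than $2k$ apart. We let $f_n$ denote the density of $\hat\theta_n$ on the event that the root is unique. If otherwise one of the two endpoints is chosen at random, the full density for even $n$ is $f_n+e_n$, where
$$e_n(t)=\frac n4\binom n{n/2}\{F(t-k)\bar F(t+k)\}^{n/2}\left\{\frac{f(t-k)}{F(t-k)}+h(t+k)\right\}.$$
This term is negligible in Theorem 3.1 (Note 3.5). In Section 4 it may be added both to $f_n$ and to its approximations.

By symmetry we consider $t\ge0$. The letters $c,C$ denote positive constants, independent of $n$ and $t$, which may change from line to line. In proofs concerning Huber's score we rescale $X$ so that $k=1/2$.

## 2. The Conjugate Distribution at Infinity

Put $b=t+k$, $Y=\psi(X-t)$ and $D=k-Y$. The variable $D$ has atoms $\bar F(b)$ at $0$ and $F(t-k)$ at $2k$. Between them it has the density
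$$q(y)=f(b-y),\qquad 0<y<2k,$$
and we set $q=0$ elsewhere. The following formula is of a familiar type; compare Field and Hampel (1982) and Skovgaard (1990). We always use this version of $f_n$.

LEMMA 2.1. *We have $f_n(t)=nE\,q(nk-D_2-\cdots-D_n)$.*

PROOF. Up to a null set, the root is unique exactly when $N=\#\{i:|X_i-\hat\theta_n|<k\}$ is positive. By exchangeability, for a Borel set $B$,
$$P(\hat\theta_n\in B,\ N>0)=nE\big[N^{-1};\ \hat\theta_n\in B,\ |X_1-\hat\theta_n|<k\big].$$
Fix $X_2,\dots,X_n$ and let $u(t)=t-\sum_{i\ge2}\psi(X_i-t)$. Then $t$ is a root with $|X_1-t|<k$ if and only if $X_1=u(t)$ and $|u(t)-t|<k$. The function $u$ is strictly increasing and piecewise linear, and $u'(t)=N$ at almost every such $t$. The substitution $X_1=u(t)$ cancels the factor $N^{-1}$ and gives the formula. □

Under $P_t$, write the law of $D$ as $p_0\delta_0+\varepsilon w(y)\,dy+p_1\delta_{2k}$, and let $Z$ have the probability density $w$. Define
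$$p(t)=P_t(X>t-k),\qquad \tau(t)=k^{-2}p(t)^3\,\mathrm{Var}_t(Y\mid X>t-k). \tag{2.1}$$
Both functions are positive and continuous.

To interpret them, take $k=1/2$. Let $J$ be the indicator of $X>t-k$, and put $W=Y-E_t(Y\mid J)$ and $L=1/(2p)$. Since $E_tY=0$ and $Y=-1/2$ on $\{J=0\}$,
$$Y=L(J-p)+W,\qquad p-\tfrac12=\varepsilon EZ,\qquad L^2\tau=E_tW^2=\varepsilon EZ^2-\frac{(\varepsilon EZ)^2}{p}. \tag{2.2}$$
Thus $Y$ is a two-point variable of span $L\in[1/2,1]$ plus a noise. The variance of the noise, measured in units of the span, is $\tau$.

LEMMA 2.2. *Assume (A. 2). Then $h=o(H)$. As $t\to\infty$, with $h$ and $H$ evaluated at $t+k$,*
$$2k\alpha=H+o(1),\qquad \varepsilon\sim\frac{kh}{H},\qquad p-\frac12\sim\frac{kh}{H^2},\qquad \tau\sim\frac{2kh}{H^3}. \tag{2.3}$$

PROOF. Put $r=h/H$, so that $(\log r)'=h-\ell-r$. Given $\delta>0$, we eventually have $|\ell|\le\delta H/4$ and $H\ge4$. From then on, $r\ge\delta$ implies $(\log r)'\ge h/2\ge2r$. If $r$ exceeded $\delta$ at such a point, it would blow up at a finite point. Hence $r\to0$. In particular $H(x+u)\sim H(x)$, uniformly for bounded $u$, and $\sup_{[b-1,b]}|\ell|=o(H(b))$.

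By (1.1), the expression
$$\bar F(b)+\int_0^1(1-2y)e^{-\beta y}q(y)\,dy-F(b-1)e^{-\beta}$$
has the sign of $\beta-\alpha(t)$. At $\beta=H\pm\delta$ the integral is $O(f(b)/H)=o(\bar F(b))$, so the expression equals $\bar F(b)\{1-e^{\mp\delta}+o(1)\}$. Therefore $\alpha=H+o(1)$.

It follows that, uniformly on $(0,1)$,
$$(\log w)'(y)=\ell(b-y)-\alpha=-\alpha(1+o(1)). \tag{2.4}$$
Hence $w(0+)\sim\alpha$, $EZ\sim1/\alpha$ and $EZ^2\sim2/\alpha^2$. Also $\varepsilon/p_0=h/w(0+)\to0$ and $p_1/p_0\to1$, so that $p_0,p_1\to1/2$. Now (2.2) gives the remaining assertions. □

LEMMA 2.3. *Assume (A. 2), let $k=1/2$ and put $a=1+\alpha(t)$. For all $t\ge0$ we have $p_0,p_1,\sigma\ge c$, and*
$$w(y)\le Cae^{-cay},\qquad w(y)\ge ca\quad(0<y<1/a).$$
*The total variation of $w$ on $\mathbf R$ is at most $Ca$. Moreover,*
$$c\varepsilon\le a^2\tau\le C\varepsilon,\qquad E_t|W|^3\le C\tau/a,\qquad (1-L)^2\le C\tau. \tag{2.5}$$

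PROOF. By symmetry $\alpha\ge0$. For large $t$, the bounds on $p_0$, $p_1$ and $w$ follow from (2.4) and the lines after it. For bounded $t$ they follow from continuity and the local boundedness of $\ell$. Also $\sigma^2\ge p_1/4$.

These bounds give $EZ^r\le Ca^{-r}$ for $r\le3$, and $\mathrm{Var}\,Z\ge ca^{-2}$. Then (2.5) follows from
$$\varepsilon\,\mathrm{Var}\,Z\le E_tW^2\le\varepsilon EZ^2,\qquad E_t|W|^3\le8\varepsilon EZ^3,\qquad 1-L=\varepsilon EZ/p.\qquad\square$$

## 3. Range of Validity

We assume (A. 2) throughout this section. For $s>0$ define the theta function
$$\vartheta(x,s)=\sum_{j\in\mathbf Z}e^{-2\pi^2j^2s}\cos2\pi jx=\frac1{\sqrt{2\pi s}}\sum_{j\in\mathbf Z}e^{-(x-j)^2/(2s)}.$$
Let $G_n(t)=m^n/(\alpha\sigma\sqrt{2\pi n})$ be the saddlepoint approximation to the tail probability.

THEOREM 3.1. *Fix $s_0>0$. For all large $n$ and all $t\ge0$ with $n\tau(t)\ge s_0$,*
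$$\left|\frac{f_n(t)}{g_n(t)}-\vartheta\big(np(t),n\tau(t)\big)\right|\le C\left(\frac1n+\frac{e^{-cn\tau(t)}}{1+\alpha(t)}\right). \tag{3.1}$$
*If also $t\ge t_0$ for a fixed $t_0>0$, the same bound holds with $P(\hat\theta_n>t)/G_n(t)$ in place of $f_n(t)/g_n(t)$, for any choice of the root.*

The right side of (3.1) tends to zero uniformly, since $\alpha(t)\to\infty$ and $\tau$ is bounded below on bounded sets.

PROOF. Put $s=n\tau$ and $d(\xi)=\mathrm{dist}(\xi,2\pi\mathbf Z)$. Let
$$\chi(\xi)=Ee^{i\xi(1/2-Z)},\qquad A(\xi)=p_0e^{i\xi/2}+p_1e^{-i\xi/2},$$
so that $\varphi=A+\varepsilon\chi$ is the characteristic function of $Y$ under $P_t$. By Lemma 2.3,
$$|\chi(\xi)|\le Ca/|\xi|,\qquad |A(\xi)|\le1-\varepsilon-c\,d(\xi)^2.$$
Choose an integer $j_*$ with $a\le j_*\le Ca$ such that $|\chi|\le1/2$ outside $[-\Xi,\Xi]$, where $\Xi=(2j_*+1)\pi/L$.

*Step 1: inversion.* Changing the measure in Lemma 2.1 gives
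$$f_n(t)/g_n(t)=\sigma\sqrt{2\pi n}\;E_t\,w(n/2-D_2-\cdots-D_n).$$
The expectation is the density at $0$ of $1/2-Z+Y_2+\cdots+Y_n$. The event that all of $D_2,\dots,D_n$ lie in $\{0,1\}$ contributes at most $Ca(1-\varepsilon)^{n-1}n^{-1/2}$, by the usual bound for binomial probabilities.

The remaining part of the density is continuous, and its Fourier transform is $\chi(\varphi^{n-1}-A^{n-1})$. For $|\xi|>\Xi$ the modulus of this transform is at most
$$Cn\varepsilon\,a^2\xi^{-2}\exp\{-cn\varepsilon-cn\,d(\xi)^2\}.$$
Its integral over this region is therefore $O(an^{-1/2}e^{-cn\varepsilon})$. The same bound holds for the integral of $|A|^{n-1}$ over $[-\Xi,\Xi]$. Since $n\varepsilon\ge ca^2s$ and $s\ge s_0$, we have
$$ae^{-cn\varepsilon}\le Ca^{-1}e^{-c's} \tag{3.2}$$
for some $c'>0$. Hence
$$\frac{f_n(t)}{g_n(t)}=\sigma\sqrt{\frac n{2\pi}}\int_{-\Xi}^{\Xi}\chi\varphi^{n-1}\,d\xi+O(a^{-1}e^{-cs}). \tag{3.3}$$

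*Step 2: the peaks of $\varphi$.* Divide $[-\Xi,\Xi]$ into cells by writing $\xi=2\pi j/L+\eta$, with $|j|\le j_*$ and $|\eta|\le\pi/L$. Symmetrization and the lower bound on $w$ give, for $|\xi|\le\Xi$,
$$1-|\varphi|^2\ge2p_0p_1(1-\cos\xi)+2p_0\varepsilon E(1-\cos\xi Z)\ge c\{d(\xi)^2+\tau\xi^2\}.$$
Moreover $|L\eta|=d(L\xi)\le d(\xi)+(1-L)|\xi|$ and $|\xi|\ge\pi|j|$. By (2.5),
$$|\varphi(\xi)|\le\exp\{-c(\eta^2+\tau j^2)\}. \tag{3.4}$$

*Step 3: the cell $j=0$.* By (3.4), the part $|\eta|>n^{-1/3}$ contributes $O(1/n)$ to (3.3). The variable $Y$ is centered and bounded, so for $|\eta|\le n^{-1/3}$,
$$\chi\varphi^{n-1}=e^{-n\sigma^2\eta^2/2}\Big\{1+i\eta(\tfrac12-EZ)-\tfrac i6n\eta^3E_tY^3+O(\eta^2+n\eta^4+n^2\eta^6)\Big\}.$$
The odd terms integrate to zero. This cell therefore contributes $1+O(1/n)$.

*Step 4: the cells $j\ne0$.* Put $V=2\pi jW/L+\eta Y$. By (2.2), $e^{i\xi Y}=e^{-2\pi ijp}e^{iV}$. Hence
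$$\chi\varphi^{n-1}=e^{-2\pi ijnp}\,\tilde\chi\tilde\varphi^{\,n-1},\qquad \tilde\varphi=E_te^{iV},\quad \tilde\chi=E_t(e^{iV}\mid0<D<1).$$
We have $E_tV=0$ and
$$E_tV^2=4\pi^2j^2\tau+\sigma^2\eta^2+4\pi L\tau j\eta,\qquad E_t|V|^3\le C(\tau|j|^3/a+|\eta|^3).$$
Let $\gamma=\exp(-2\pi^2j^2\tau-\sigma^2\eta^2/2)$, which also satisfies the bound (3.4). Since $\tau|j|\le C/a$ and $E_t(|W|\mid0<D<1)\le C/a$, Taylor's formula gives
$$|\tilde\varphi-\gamma|\le C(\tau|j|^3/a+|\eta|^3+\tau|j\eta|),\qquad |\tilde\chi-\gamma|\le C(|j|/a+|\eta|).$$
Also
$$|\tilde\chi\tilde\varphi^{\,n-1}-\gamma^n|\le\big(|\tilde\chi-\gamma|+n|\tilde\varphi-\gamma|\big)e^{-cn\eta^2-csj^2}.$$
From $s_0\le s\le Cn/a^2$ we get $n^{-1/2}\le C/a$. Integration over the cell now yields
$$\sqrt n\int|\tilde\chi\tilde\varphi^{\,n-1}-\gamma^n|\,d\eta\le Ca^{-1}(|j|+s|j|^3)e^{-csj^2}.$$
The sum of these errors over $j\ne0$ is $O(a^{-1}e^{-cs})$.

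The main term of the $j$th cell is $e^{-2\pi ijnp}e^{-2\pi^2j^2s}\{1+O(e^{-cn})\}$. The terms of $\vartheta$ with $|j|>j_*$ total $O(e^{-ca^2s})$. This proves (3.1).

*Step 5: tail probabilities.* We have $P(S_n(t)>0)\le P(\hat\theta_n>t)\le P(S_n(t)\ge0)$, and
$$P(S_n(t)>0)/G_n(t)=\sigma\sqrt{2\pi n}\;E_t\big[\alpha e^{-\alpha S_n(t)};\ S_n(t)>0\big].$$
The expectation is the density at $0$ of $S_n(t)$ minus an independent exponential variable of rate $\alpha$. For $t\ge t_0$ we have $\alpha\ge ca$. With either $>$ or $\ge$, the atoms of $S_n(t)$ contribute at most $C\alpha(1-e^{-\alpha})^{-1}(1-\varepsilon)^nn^{-1/2}$.

The function $\alpha/(\alpha+i\xi)$ is $O(a/|\xi|)$, and it equals $1-i\xi/\alpha+O(\xi^2/a^2)$. Steps 1–4 therefore apply with this function in place of both $\chi$ and $\tilde\chi$, and with the power $n$ in place of $n-1$. □

COROLLARY 3.2. *Let $x\in\mathbf R$, $s>0$ and $t_i\to\infty$. There are odd integers $n_i\ge s/\tau(t_i)$ such that*
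$$f_{n_i}(t_i)/g_{n_i}(t_i)\to\vartheta(x,s).$$
*In particular, every positive number occurs as such a limit.*

PROOF. Put $\Delta_i=p(t_i)-1/2$. By (2.3), $\Delta_i\to0$ and $\tau(t_i)/\Delta_i\to0$. Let $n$ run over the odd integers between $s/\tau(t_i)$ and $s/\tau(t_i)+2/\Delta_i$. Then $n\tau(t_i)\to s$. Meanwhile $np(t_i)\equiv1/2+n\Delta_i\pmod1$ passes within $2\Delta_i$ of $x$, and (3.1) applies. For the last assertion, note that $\vartheta(0,s)\to\infty$ and $\vartheta(1/2,s)\to0$ as $s\downarrow0$. □

COROLLARY 3.3. *Let $T_n\ge0$ be nondecreasing. Then $\sup_{|t|\le T_n}|f_n(t)/g_n(t)-1|\to0$ if and only if*
$$n\min_{0\le t\le T_n}\frac{h(t+k)}{H(t+k)^3}\to\infty. \tag{3.5}$$
*There is a constant $C_1$ such that the supremum is $O(1/n)$ whenever the left side of (3.5) is at least $C_1\log n$.*

PROOF. By (2.3) and continuity, $h/H^3$ may be replaced by $\tau$. Sufficiency and the rate follow from (3.1), since $|\vartheta(x,s)-1|\le Ce^{-2\pi^2s}$ for $s\ge1$.

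If (3.5) fails, there are $s>0$, $N_i\to\infty$ and $t_i\le T_{N_i}$ with $N_i\tau(t_i)\le s$. Then $t_i\to\infty$. Corollary 3.2 gives $n_i\ge N_i$ for which the ratio at $t_i\le T_{n_i}$ tends to $\vartheta(0,s)>1$. □

Table 1 lists some cases. The range does not depend on $k$ in any of them.

Table 1.

| Distribution | $\tau(t)\sim$ | (1.2) is valid on $[-T_n,T_n]$ if and only if |
|---|---|---|
| standard normal | $16k\,t^{-5}$ | $T_n=o(n^{1/5})$ |
| logistic, Laplace | $2k\,t^{-3}$ | $T_n=o(n^{1/3})$ |
| $f\propto\exp(-\lvert x\rvert^\kappa)$, $\kappa\ge1$ | $2k\kappa\,t^{-2\kappa-1}$ | $T_n=o(n^{1/(2\kappa+1)})$ |
| Student, $\kappa$ degrees of freedom | $2k/(\kappa^2t\log^3t)$ | $T_n=o(n/\log^3n)$ |

NOTE 3.4. The formula of Lugannani and Rice (1980) has the same defect. Put $r=(-2n\log m)^{1/2}$ and $u=\alpha\sigma\sqrt n$. By Mills' ratio,
$$1-\Phi(r)+\Phi'(r)(u^{-1}-r^{-1})=G_n(t)\{1+O(u/r^3)\}.$$
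For $t\ge t_0$ we have $-\log m\ge c\alpha$, so that $u/r^3=O(1/n)$.

NOTE 3.5. We have $F(t-k)\bar F(b)=m^2p_0p_1\le m^2(1-\varepsilon)^2/4$. Also $f(t-k)=f(b)e^{o(H(b))}\le Ch(b)\le Ca\varepsilon$. Hence $e_n/g_n\le Cae^{-n\varepsilon}$. By (3.2), Theorem 3.1 and its corollaries hold for $f_n+e_n$ as well.

Smoothing the score does not prevent failure in the far tail. The first step in the next proof is the counting argument of Jurečková (1981).

PROPOSITION 3.6. *Let $\psi$ be any odd, nondecreasing, bounded Lipschitz function, not identically zero, and define $g_n$ by (1.2). For each fixed odd $n$,*
$$P(\hat\theta_n>t)\le\bar F(t)^{1/2+o(1)}\int_t^\infty g_n(x)\,dx\qquad\text{as }t\to\infty.$$

PROOF. Let $M=\sup\psi$, and take $u$ with $\psi(u)>M(n-1)/(n+1)$. If $S_n(t)\ge0$, then at least $(n+1)/2$ observations exceed $t-u$. Since $H(t\pm u)\sim H(t)$,
$$P(\hat\theta_n>t)\le\bar F(t)^{(n+1)/2+o(1)}.$$

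Next, $m(t)=\min_\beta Ee^{\beta\psi(X-t)}$. Hence, for every $\beta\ge0$,
$$\max\{e^{-\alpha M},\ e^{\alpha\psi(u)}\bar F(t+u)\}\le m(t)\le e^{-\beta\psi(u)}+e^{\beta M}\bar F(t-u).$$
The left inequality gives $m^{M+\psi(u)}\ge\bar F(t+u)^M$ and, since $m\le1$, also $\alpha\le CH(t)$. On the right take $\beta=H(t-u)/(M+\psi(u))$. As $u$ may be arbitrarily large, we obtain $-\log m(t)\sim H(t)/2$.

Differentiating the minimum gives $m'=-\alpha\varepsilon m$. Since $\sigma\le M$, we have $g_n\ge-c\,n^{-1/2}(m^n)'/\alpha$. Integrate from $t$ to the point where $m^n$ has been halved. On this interval $\alpha\le CH(t)$, so
$$\int_t^\infty g_n\ge c\,n^{-1/2}m(t)^n/H(t)=\bar F(t)^{n/2+o(1)}.\qquad\square$$

## 4. Uniform Approximation on the Whole Line

We return to Huber's score, and no longer assume (A. 2). The lattice effect comes from the number $j$ of observations exceeding $t-k$. We shall sum over this number exactly and use a separate saddlepoint for each $j$. The idea is related to the conditional approximations of Skovgaard (1987).

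Let $\nu=\bar F(b)\delta_0+q(y)\,dy$. For $n/2<j\le n$ put
$$x_j=(2j-n)k,\qquad B_j=\binom njF(t-k)^{n-j}.$$
By Lemma 2.1, $f_n(t)=\sum_jB_ju_j$, where
$$u_j=j\int q(x_j-y)\,\nu^{*(j-1)}(dy)=\sum_{r=1}^jr\binom jr\bar F(b)^{j-r}q^{*r}(x_j). \tag{4.1}$$
Let $K(\beta)=\log\int e^{-\beta y}\nu(dy)$. The function $-K'$ decreases from $2k$ to $0$, and $0<x_j/j\le k$. So the equation $-jK'(\beta)=x_j$ has a unique solution $\beta_j$. Define
$$\lambda_j=j\{1-\bar F(b)e^{-K(\beta_j)}\},\qquad \hat u_j=\frac{\lambda_j+1/16}{\sqrt{2\pi jK''(\beta_j)}}\;e^{jK(\beta_j)+\beta_jx_j},$$
$$\hat g_n(t)=\sum_{n/2<j\le n}B_j\hat u_j,\qquad \hat g_n(-t)=\hat g_n(t). \tag{4.2}$$
Here $\lambda_j$ is the expected number of unclipped observations under the $j$th tilt.

THEOREM 4.1. *Under (A. 3),*
$$\sup_{t\in\mathbf R}\left|\frac{f_n(t)}{\hat g_n(t)}-1\right|=O(1/n).$$

For the proof we need an expansion that allows the continuous component to be rare. From now on $\varepsilon,w,Z,a$ refer to the distribution in the following lemma.

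LEMMA 4.2. *Let $D,D_2,\dots,D_j$ be independent with law $(1-\varepsilon)\delta_0+\varepsilon w(y)\,dy$, and let $Z$ have density $w$. Suppose that for some $a>0$ and $y_0\ge0$ the total variation of $w$ is at most $Ca$, and*
$$w(y)\le Cae^{-ca|y-y_0|},\qquad (1-\varepsilon)(ay_0)^r\le C\varepsilon\quad(1\le r\le6).$$
*Then, as $\lambda=j\varepsilon\to\infty$,*
$$\sqrt{2\pi j\,\mathrm{Var}\,D}\;E\,w(jED-D_2-\cdots-D_j)=1+Q/\lambda+O(\lambda^{-2}),$$
*where $Q$ and the implied constant are bounded in terms of $c$ and $C$. If $y_0=0$ and $E(aZ)^r=r!+O(\varepsilon)$ for $r\le4$, then $Q=1/16+O(\varepsilon)$.*

PROOF. Rescale so that $a=1$. Let $\varphi$ and $\chi$ be the characteristic functions of $D-ED$ and $Z-ED$. Then $|\chi|\le C/|\xi|$.

The symmetrization $Z-Z'$ has a bounded density, and lies in a fixed interval with probability at least $3/4$. The points $z$ of that interval with $\mathrm{dist}(\xi z,2\pi\mathbf Z)<\delta\min(1,|\xi|)$ have measure $O(\delta)$. Taking $\delta$ small gives $1-|\chi|\ge c\min(1,\xi^2)$. Hence
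$$|\varphi|\le1-\varepsilon+\varepsilon|\chi|\le\exp\{-c\varepsilon\min(1,\xi^2)\}.$$

The event $D_2=\cdots=D_j=0$ contributes $O(e^{-c\lambda})$ to the expectation. Outside any fixed neighborhood of $0$, the Fourier transform of the remaining part is $O(|\chi|^2e^{-c\lambda})$. As in Step 1 of Theorem 3.1, the expectation therefore equals
$$\frac1{2\pi}\int_{|\xi|\le\lambda^{-1/3}}(\chi/\varphi)\,\varphi^j\,d\xi+O\big(e^{-c\lambda^{1/3}}\big).$$

Since $E|D-y_0|^r\le C\varepsilon$ for $1\le r\le6$, on this interval we have
$$j\log\varphi=\lambda\sum_{r=2}^5c_r\frac{(i\xi)^r}{r!}+O(\lambda\xi^6),\qquad \frac\chi\varphi=1+\sum_{r=1}^3d_r\frac{(i\xi)^r}{r!}+O(\xi^4).$$
The coefficients are bounded, and $c_2=\mathrm{Var}\,D/\varepsilon\ge\mathrm{Var}\,Z\ge c$. With $\xi=u/\sqrt\lambda$, the integrand becomes
$$e^{-c_2u^2/2}\Big\{1+\sum_{r=1}^3\lambda^{-r/2}R_r(u)+O\big(\lambda^{-2}(1+u^{12})\big)\Big\},$$
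where $R_r$ is a polynomial with the parity of $r$. Integration gives the expansion, with
$$Q=\frac{c_4}{8c_2^2}-\frac{5c_3^2}{24c_2^3}+\frac{d_1c_3}{2c_2^2}-\frac{d_2}{2c_2}.$$
Under the last hypothesis, each $c_r$ and $d_r$ in this formula is $r!+O(\varepsilon)$. Then
$$Q=\tfrac34-\tfrac{15}{16}+\tfrac34-\tfrac12+O(\varepsilon)=\tfrac1{16}+O(\varepsilon).\qquad\square$$

PROOF OF THEOREM 4.1. It suffices to show that $u_j/\hat u_j=1+O(1/n)$ uniformly in $j$ and $t\ge0$. Put $\beta=\beta_j$, and write the probability measure $e^{-\beta y-K(\beta)}\nu(dy)$ as $(1-\varepsilon)\delta_0+\varepsilon w(y)\,dy$. Then $\lambda=j\varepsilon=\lambda_j$, and
$$(\log w)'(y)=\ell(b-y)-\beta,\qquad \frac{1-\varepsilon}\varepsilon=\frac{w(0+)}{h(b)},\qquad \lambda EZ=x_j\ge\frac12. \tag{4.3}$$
Whenever Lemma 4.2 applies, a change of measure in (4.1) gives
$$u_j/\hat u_j=1+(Q-1/16)/\lambda+O(\lambda^{-2}). \tag{4.4}$$

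Let $\Lambda=1+\sup_{[b-1,b]}|\ell|$. For large $t$, (A. 3) implies $\ell\ge\max(c,\Lambda-C)$ on $[b,\infty)$. Integrating $f$ over this half-line gives
$$h(b)\ge c\Lambda. \tag{4.5}$$
By (A. 1), this also holds for bounded $t$.

*Case 1: $\beta\ge2\Lambda$.* Here $-3\beta/2\le(\log w)'\le-\beta/2$. The hypotheses of Lemma 4.2 hold with $a=\beta$ and $y_0=0$. By (4.3) and (4.5), $\varepsilon\ge c\Lambda/\beta$.

The density of $\beta Z$ on $(0,\beta)$ is proportional to $e^{-z+\rho(z)}$, where $|\rho(z)|\le\Lambda z/\beta\le z/2$. Hence, for $r\le4$,
$$E(\beta Z)^r=r!+O(\Lambda/\beta)=r!+O(\varepsilon).$$
Also $\lambda\ge cn/\beta$, while the last relation in (4.3) gives $\lambda\ge c\beta$. Thus $\lambda^2\ge cn$. The error in (4.4) is $O(\varepsilon/\lambda+\lambda^{-2})=O(1/n)$.

*Case 2: $\beta<2\Lambda$.* The function $\ell$ is bounded below on $[-1/2,\infty)$, and $h(b)\ge c$. By (4.3), as $\beta\to-\infty$ we would have $w(0+)\to0$, $\varepsilon\to1$ and $EZ\to1$, uniformly in $t$. Since $\varepsilon EZ=x_j/j\le1/2$, it follows that $\beta\ge-C$. Consequently $|(\log w)'|\le C\Lambda$, which gives
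$$\sup w\le C\Lambda\le Ch(b),\qquad \varepsilon\ge c.$$

By (A. 3), $w=w_0e^\rho$, where $w_0$ is a log-concave density on $[0,1]$ and $|\rho|+|\rho'|\le C$. Let $a\ge1$ be the maximum of $w_0$, attained at $y_0$. If $w_0(y)=ae^{-z}$, log-concavity gives $1\ge a|y-y_0|(1-e^{-z})/z$. Therefore $w_0(y)\le ae^{1-a|y-y_0|}$.

The total variation of $w$ is at most $Ca$. Finally $a\le Ch(b)$, so (4.3) gives $(1-\varepsilon)/\varepsilon\le Ce^{-ay_0}$. Lemma 4.2 applies with $\lambda\ge cn$, and (4.4) completes the proof. □

NOTE 4.3. The constant $1/16$ cannot be dropped. For the Laplace law and $t\ge k$, the numbers $\beta_j$ and $\lambda_j$ do not depend on $t$. The first term of (4.2) dominates as $t\to\infty$, and its $\lambda_j$ is of order $\sqrt n$ by (4.3). Without the constant, the uniform error would be of order $n^{-1/2}$.

For heavy tails, $\lambda_j$ need not be large when $t$ is very large. In that region one explicit term suffices. Put $j_0=\lfloor n/2\rfloor+1$, and let $r_0=1$ for odd $n$ and $r_0=2$ for even $n$. Define the even function $g_n^*$ by setting $g_n^*(t)=\hat g_n(t)$ if $nh(b)>H(b)$, and otherwise
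$$g_n^*(t)=B_{j_0}\bar F(b)^{j_0}\sum_{r=r_0}^{j_0}r\binom{j_0}r\frac{h(b)^r\,x_{j_0}^{r-1}}{(r-1)!}. \tag{4.6}$$

THEOREM 4.4. *Under (A. 4), $\sup_{t\in\mathbf R}|f_n(t)/g_n^*(t)-1|\to0$ as $n\to\infty$.*

PROOF. On a bounded range of $t$ we eventually have $g_n^*=\hat g_n$. The proof of Theorem 4.1 needs only (A. 1) on such a range. It therefore suffices to consider sequences $t=t_n\to\infty$.

Write $h=h(b)$, $H=H(b)$, $z=nh$ and $\omega=\sup_{[b-1,\infty)}|\ell|$. Then $\omega\to0$, and $h\le\omega$ because $f(b+y)\ge f(b)e^{-\omega y}$ for $y\ge0$. For $x>0$,
$$q^{*r}(x)\le e^{\omega x}f(b)^r\frac{x^{r-1}}{(r-1)!}. \tag{4.7}$$
The left side vanishes for $x\ge r$. If $x\le1$ and $x<r$, the reverse inequality holds with $e^{-\omega x}$ in place of $e^{\omega x}$. Hence $B_{j_0}u_{j_0}$ is asymptotic to the right side of (4.6).

Put $A_j=B_j\bar F(b)^j$. The term $r=2$ in (4.1), and the decrease of the binomial coefficients, give
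$$f_n(t)\ge cz^2A_{j_0},\qquad A_{j_0+i}\le(2e^{-H})^iA_{j_0}. \tag{4.8}$$

Suppose first that $z\le H$. For $j=j_0+i$ with $i\ge1$, only the terms $r\ge2$ occur in (4.1), and $x_j\le i+1$. By (4.7),
$$B_ju_j\le A_je^{\omega x_j}\sum_{r\ge2}\frac{z^rx_j^{r-1}}{\{(r-1)!\}^2}\le A_jz^2x_j\,e^{\omega x_j+2\sqrt{zx_j}}.$$
By (4.8), the sum of these terms divided by $f_n(t)$ is at most
$$C\sum_{i\ge1}(i+1)2^i\exp\big\{-iH+\omega(i+1)+2\sqrt{(i+1)H}\big\}\to0.$$
This proves the assertion in this region.

Suppose next that $z>H$, so that $z\to\infty$. If $\beta_j\ge1$, the hypotheses of Lemma 4.2 hold with $a=\beta_j$ and $y_0=0$. By (4.3), $\lambda_j\ge c\beta_j$ and $\lambda_j\ge cz/\beta_j$. Hence $\lambda_j\ge c\sqrt z$, and $u_j/\hat u_j=1+O(z^{-1/2})$ for these $j$.

It remains to show that the terms with $\beta_j<1$ are negligible in both sums. For such $j$,
$$x_j\ge-jK'(1)\ge cz.$$
Also $(\log w)'\ge-2$, so $EZ\ge c$ and $x_j\le\lambda_j\le Cx_j$. Furthermore,
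$$K''(\beta_j)=\varepsilon\,\mathrm{Var}\,Z+\varepsilon(1-\varepsilon)(EZ)^2\ge c\varepsilon.$$
This is clear if $\varepsilon\le3/4$. Otherwise $EZ\le2/3$, which forces $\beta_j\ge-C$ and hence $\mathrm{Var}\,Z\ge c$.

Since $\beta_j$ minimizes $jK(\beta)+\beta x_j$, we obtain $\hat u_j\le Cx_je^{jK(0)}$. Directly from (4.1),
$$u_j\le j\,(\sup q)\,e^{(j-1)K(0)}\le Cz\,e^{jK(0)}\le Cx_je^{jK(0)}.$$
Finally $e^{jK(0)}\le\bar F(b)^j(1+2h)^n\le\bar F(b)^je^{2z}$. By (4.8),
$$\frac1{f_n(t)}\sum_{\beta_j<1}B_j(u_j+\hat u_j)\le Ce^{2z}\sum_{i\ge cz-1}(i+1)(2e^{-H})^i\to0.\qquad\square$$

NOTE 4.5. We do not claim the rate $O(1/n)$ under (A. 4). For scores other than Huber's, Proposition 3.6 shows that (1.2) eventually fails, but we have not located the threshold.
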